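# On Clusterings: Twice the Optimal Cost, with Conductance Independent of Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bicriteria clustering problem of Kannan, Vempala and Vetta on arbitrary weighted graphs. For fixed $\alpha,\delta>0$ we give a randomized polynomial-time algorithm that finds a $(\phi,(2+\delta)\epsilon)$-clustering whenever an $(\alpha,\epsilon)$-clustering exists. The conductance $\phi$ depends only on $\alpha$ and $\delta$, although our bound on it is doubly exponentially small. Assuming the Unique Games Conjecture, and allowing loops, the factor 2 is best possible for a guarantee of this kind.

## 1 Introduction

A good clustering should have well-knit clusters and should separate few similar items. Kannan, Vempala and Vetta [11] made this precise: in an $(\alpha,\epsilon)$-clustering every cluster has conductance at least $\alpha$, and at most an $\epsilon$ fraction of the edge weight runs between clusters. They asked how good a clustering can be found when a good one exists. For recursive spectral partitioning on $n$ vertices they proved the guarantee
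$$\left(\frac{\alpha^2}{72\log^2\frac n\epsilon},\ 20\sqrt\epsilon\,\log\frac n\epsilon\right).$$
Their general theorem, used with the cuts of [3], loses a factor $O(\sqrt{\log n}\,\log\frac n\epsilon)$ in each parameter.

Now suppose that a very large graph has a $(\frac1{100},\frac1{10})$-clustering. These bounds allow the algorithm to cut every edge. Later work on *expander decomposition* [21, 20, 4, 9] does not cover this case either. It obtains conductance $\phi$ while cutting a $\phi\cdot\mathrm{polylog}\,n$ fraction of the weight of any graph, and such universal bounds must depend on $n$ [1, 16]. There are also guarantees for $k$ clusters under gap assumptions [18, 22], but they deteriorate with $k$.

In this paper we remove the dependence on size (theorem 1). Our algorithm cuts at most $2+\delta$ times the optimal weight. Its clusters have conductance at least a function of $\alpha$ and $\delta$. Nothing is assumed about the degrees, the number or sizes of the clusters, or the relation between $\epsilon$ and $\alpha$. To our knowledge, no constant factor was known together with a conductance independent of $n$. Under the Unique Games Conjecture, no factor below 2 is achievable for all $\alpha$, even with conductance $2/\log_2 n$ (theorem 3).

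The result is asymptotic. Our bound on the conductance is doubly exponentially small in a power of $1/\alpha$, and we do not show that this is necessary. Unless $\alpha$ is constant or decreases extremely slowly with $n$, the algorithms of [11] give a larger conductance, at a larger cost.

Section 2 states the results. Sections 3 and 4 give the algorithm, and section 5 gives the lower bound.

### 1.1 Outline of the Algorithm

```
Algorithm
1. Search for expanders by recursive spectral cuts, regrowing each
   set before recursing on it.
2. By local search, find a cheap partition whose parts lie in
   expanders. These expanders may overlap.
3. Give each part a root that its vertices reach by short random walks.
4. Break the parts into pieces, and join each piece to a root through
   a small set of borrowed vertices.
```

Plain recursion damages a true cluster a little at each of $\log n$ levels. Regrowth in step 1 repairs this damage before it accumulates. Steps 3 and 4 make the clusters well-knit in themselves, at an arbitrarily small extra cost.

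Several ingredients are borrowed. The moves in step 2 and their factor 2 analysis come from Boykov, Veksler and Zabih [6]. Trimming and pruning follow Saranurak and Wang [20]. Parts contained in larger expanders appear in [21, 7], and extraction of an expander by repeated cuts appears in [13]. Our sampling argument is in the spirit of [19, 5]. Step 4 uses PageRank sweeps [2] and a version of the voter model [10].

## 2 What Can Be Guaranteed?

The input is a symmetric non-negative rational matrix $(a_{uv})$ on a set $V$ of $n$ vertices. Loops are allowed. We write $a(v)=\sum_u a_{uv}$, which we assume to be positive, and call $a(S)=\sum_{v\in S}a(v)$ the *volume* of $S$. For disjoint sets let $w(S,S')=\sum_{u\in S,v\in S'}a_{uv}$, and let $\partial S=w(S,V\setminus S)$.

**Definition 1.** *A set $C$ is a $\phi$-expander, or has conductance at least $\phi$, if $w(S,C\setminus S)\ge\phi\min(a(S),a(C\setminus S))$ for all $S\subseteq C$. The cost of a partition is the weight of the edges between different parts.*

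As in [11], volumes are always measured in the whole graph.

**Problem 1.** *Given $\alpha$, partition $V$ into $\alpha$-expanders at minimum cost.*

Let $\mathrm{OPT}_\alpha$ be this minimum. The following is the main theorem.

**Theorem 1.** *For $\alpha\in(0,1]$ and $\delta\in(0,\frac12]$ there is a number*
$$\phi\ \ge\ \exp\!\big(-\exp(\mathrm{poly}(1/\alpha,\log(1/\delta)))\big)$$
*and a randomized algorithm that partitions any weighted graph into $\phi$-expanders at cost at most $(2+\delta)\mathrm{OPT}_\alpha$. The output is always correct. The expected running time is polynomial in the input size and $1/\phi$.*

**Corollary 2.** *Fix $\alpha$ and $\delta$. If the input has an $(\alpha,\epsilon)$-clustering, then a $(\phi,(2+\delta)\epsilon)$-clustering can be found in expected polynomial time, with $\phi$ as above.* □

**Theorem 3.** *Assume the Unique Games Conjecture. For every $c<2$ there is an $\alpha>0$ for which the following is NP-hard. Given an $n$-vertex weighted graph with loops and a number $t$, distinguish $\mathrm{OPT}_\alpha\le t$ from $\mathrm{OPT}_{2/\log_2 n}>ct$.*

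A proof of the conjecture has been announced [17]. We keep it as a hypothesis, and theorem 1 does not use it.

### 2.1 Basic operations

For $Y\subseteq X$, we say that $X$ is *$\phi$-attached* to $Y$ if $w(S,X\setminus S)\ge\phi\,a(S)$ for all $S\subseteq X\setminus Y$. A set that is $\phi$-attached to one vertex is a $\phi$-expander. The *random walk* moves from $u$ to $v$ with probability $a_{uv}/a(u)$.

Contracting a set preserves its volume. All conductance and attachment parameters lie in $(0,1]$. We treat eigenvector computations as exact; finite precision affects only absolute constants.

**Lemma 4.**

(a) (Gluing) *If $X$ is partitioned into $\phi$-expanders whose contraction gives a $\psi$-expander, then $X$ is a $\frac{\phi\psi}3$-expander. In particular, this conclusion holds if $X$ is $\psi$-attached to a $\phi$-expander. If $X$ is $\psi$-attached to $Y$ and $Y$ is $\phi$-attached to $Z$, then $X$ is $\frac{\phi\psi}3$-attached to $Z$.*

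(b) (Trimming) *For $Y\subseteq X$, let $S\subseteq X\setminus Y$ maximize $\phi\,a(S)-w(S,X\setminus S)$, and put $\mathrm{Trim}_\phi(X,Y)=X\setminus S$. This set is $\phi$-attached to $Y$, and $w(S,X\setminus S)\le\phi\,a(S)$. If $w(S',X\setminus S')\ge2\phi\,a(S')-E$ for all $S'\subseteq X\setminus Y$, then $a(S)\le E/\phi$.*

(c) (Splitting) *Given $\theta$ and $0<s\le a(X)$, we can partition $X$ so that every part of volume more than $s$ is a $\frac{\theta^2}4$-expander, cutting weight at most $\theta\,a(X)\log_2(2a(X)/s)$.*

(d) (Pruning) *Given a $\phi$-expander $D$ and a set $Z$, we can find a $\frac{\phi^2}{64}$-expander $\mathrm{Prune}(D,Z)\subseteq D\setminus Z$ that omits volume at most $16a(Z\cap D)/\phi$ from $D$. It is either empty or has volume at least $a(D)/2$.*

(e) (Growing) *Fix $\phi$, $\sigma\in(0,\frac12]$ and sets $X\subseteq Y$. Put $\eta=\phi\sigma/2$, $\ell=2\lceil\frac3\phi\ln\frac1\sigma\rceil$ and $M=(3/\eta)^\ell$. Starting from $X$, in each of $\ell$ rounds add all $v\in Y$ that send weight at least $\eta\,a(v)$ to the current set. The result, $\mathrm{Grow}(X)$, has these properties.*

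- *It is $\frac1M$-attached to $X$, and $a(\mathrm{Grow}(X)\setminus X)\le(M-1)\partial X$.*
- *The random walk from any of its vertices reaches $X$ within $\ell$ steps, through vertices of earlier rounds, with probability at least $1/M$.*
- *If disjoint sets are grown, each vertex lies in at most $M$ of the results.*
- *If $C\subseteq Y$ is a $\phi$-expander and $a(C\cap X)\ge\sigma a(C)$, then $a(C\setminus\mathrm{Grow}(X))\le\sigma\,a(C\setminus X)$.*

**Proof.** (a) Take a cut of $X$ of weight $c$, and move each part to the side that holds most of it. This moves volume at most $c/\phi$. The new cut has weight at most $2c/\phi$, so one of its sides has volume at most $2c/(\phi\psi)$. For the last statement, let $S\subseteq X\setminus Z$ and $c=w(S,X\setminus S)$. Then $a(S\cap Y)\le c/\phi$, and hence $a(S\setminus Y)\le 2c/(\phi\psi)$.

(b) The set $S$ is found by a minimum cut computation. Compare it with its supersets and with $\emptyset$.

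(c) By Cheeger's inequality, the spectral sweep on a set either finds a cut of conductance at most $\theta$ or shows that the set is a $\frac{\theta^2}4$-expander. Cut parts of volume more than $s$ for as long as possible, and charge each cut to its smaller side. A vertex is charged at most $\log_2(2a(X)/s)$ times.

(d) Let $z=a(Z\cap D)$. If $z\ge\phi\,a(D)/16$, return $\emptyset$. Otherwise start from $D\setminus Z$, and repeatedly remove the smaller side of a spectral cut of conductance at most $\phi/4$. Let $S$ be the union of the sides removed.

We claim that $a(S)\le3z/\phi\le a(D)/4$ throughout. After one more removal $a(S)\le\frac58a(D)$, so
$$\tfrac35\phi\,a(S)\le w(S,D\setminus S)\le\tfrac14\phi\,a(S)+z,$$
which restores the claim.

(e) The set after each round is $\eta$-attached to the set before it. A round multiplies the sum of $\partial X$ and the added volume by at most $1+1/\eta$. It multiplies the maximum overlap by at most the same factor. The first three properties follow.

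For the last, let $x$ and $y$ be the volumes of $C$ inside and outside the current set. The next round adds volume at least $\phi\min(x,y)-\eta y\ge\frac\phi2\min(x,y)$ from $C$. So $x\ge y$ after $\ell/2$ rounds, and the remaining rounds multiply $y$ by at most $\sigma$. □

Parameter names below are local to each proof.

## 3 An Approximation Algorithm with Overlaps

### 3.1 Searching for expanders

A *gain function* is a supermodular set function $g$, computable in polynomial time, with $g(\emptyset)=0$ and $|g(X\cup\{v\})-g(X)|\le a(v)$.

**Theorem 5.** *Let $g$ be a gain function, $Y\subseteq V$ and $0<\sigma\le\frac14$. For some $\beta=\exp(-O(\frac1\alpha\log^2\frac1{\alpha\sigma}))$, we can list in polynomial time pairs of non-empty sets $P\subseteq U\subseteq Y$ such that:*

1. *Each $U$ is a $\beta$-expander and $g(P)\ge\beta\,a(U)$.*
2. *Every non-empty $\alpha$-expander $C\subseteq Y$ with $g(C)\ge4\sigma a(C)$ has $a(C\cap U)\ge\frac34a(C)$ for some listed $U$.*

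**Proof.** Try every scale $s=2^ja(v)$ with $v\in V$ and $0\le j\le\log_2n$. One of them satisfies $s\le a(C)\le2s$. Delete from $Y$ the vertices of volume more than $2s$, so that $a(Y)\le2ns$.

Put $\sigma'=\alpha\sigma/6$. We grow inside $Y$ with parameters $(\alpha,\sigma')$, and $M$ is the corresponding constant. Let $\theta=\sigma'/(2M^2\log_2(2M^2))$ and $\beta=\theta^2/4$. Run the following with $X=Y$.

```
Search(X)
If a(X) < s/2, stop.
Split X with parameter θ and size threshold a(X)/M².
Let Z be the set of v in X whose cut edges weigh more than σ'a(v).
Z is a seed, and so is every part of volume at most a(X)/M².
For every other part U, find P ⊆ U maximizing g(P) - σa(P).
    If a(P) > a(X)/M², list (P,U). Otherwise P is a seed.
Call Search(Grow(S)) for every seed S.
```

Finding $P$ is a submodular minimization. A listed pair has $g(P)\ge\sigma a(P)\ge\sigma a(U)/M^2$, which gives property 1.

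By the choice of $\theta$, we have $a(Z)\le a(X)/M^2$. So each recursive call has volume at most $a(X)/M$, and together these calls have volume at most $2Ma(X)$. A call at depth $j$ that does not stop has $M^j\le4n$. There are at most $4n(2M)^j\le(4n)^3$ such calls at that depth. Hence the running time is polynomial.

Say that $X$ *holds* $C$ if $a(C\setminus X)\le\sigma'a(C)$. We show that a call holding $C$ either lists a suitable $U$ or has a seed containing a $\sigma'$ fraction of $C$. In the second case one of its recursive calls holds $C$, by lemma 4(e). A call holding $C$ never stops at the first line, so this proves property 2.

We may assume $a(Z\cap C)<\sigma'a(C)$. The parts of $X$, together with $V\setminus X$, partition $C$. The edges of $C$ between different classes weigh at most
$$a(C\setminus X)+a(Z\cap C)+\sigma'a(C)\le3\sigma'a(C).$$
So the classes containing at most half of $C$ have total volume at most $6\sigma'a(C)/\alpha=\sigma a(C)$. Thus some part $U$ has $a(C\setminus U)\le\sigma a(C)$.

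If $U$ is a seed or is listed, we are done. Otherwise its subset $P$ is a seed. Let $h=g-\sigma a$. By supermodularity and the choice of $P$,
$$a(P\cap C)\ge h(P\cap C)\ge h(U\cap C)+h(P)-h(P\cup(U\cap C))\ge h(U\cap C)\ge2\sigma a(C).\qquad\square$$

### 3.2 Local search

**Theorem 6.** *There are $K,1/\beta\le\exp(\mathrm{poly}(1/\alpha,\log(1/\delta)))$ for which the following can be found in time polynomial in the input size, $K$ and $1/\beta$: disjoint sets $P_i$, a $\beta$-expander $U_i\supseteq P_i$ for each (its support), and for some $i$ a set $D_i\subseteq P_i$ (its core). They satisfy:*

1. *The partition into the $P_i$ and singletons costs at most $(2+\delta)\mathrm{OPT}_\alpha$.*
2. *Each vertex lies in at most $K$ supports.*
3. *Each core $D_i$ is a $\beta$-expander, has $a(D_i)\ge a(U_i)/K$, and meets no other support.*
4. *The volume $\Omega$ outside the cores is at most $K\cdot\mathrm{OPT}_\alpha$.*

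Property 4 will let us treat errors proportional to $\Omega$ as errors proportional to the optimum.

**Proof.** Fix an optimal clustering, of cost $\mathrm{OPT}$, and let $\alpha'=\alpha^2/64$.

*Anchors.* We first locate the clusters with very small boundary. Start with $Y=V$. Apply theorem 5 with $g=a$ and parameters $(\alpha',\frac14)$, obtaining $\beta_0$-expanders $U$. Call each set $D=\mathrm{Trim}_{\alpha/2}(Y,U)$ a *candidate*. It is a $\beta_1$-expander, where $\beta_1=\alpha\beta_0/6$. If some candidate has $\partial D<\frac\alpha2a(D)$, declare it an *anchor*, remove it from $Y$, and repeat.

Put $\kappa=\alpha^2\beta_1/100$. Call an optimal cluster $C$ *isolated* if $\partial C\le\kappa\,a(C)$.

**Claim 1.** For each isolated $C$, some anchor $D(C)$ has $a(C\triangle D(C))\le6\,\partial C/(\alpha\beta_1)$.

To prove the claim, first consider an anchor $D$ containing at most half of $C$. Then $a(C\cap D)\le\partial D/\alpha<a(D)/2$, and so $a(C\cap D)\le w(C\cap D,D\setminus C)/\beta_1$. Anchors are disjoint. Therefore, until some anchor contains more than half of $C$, we have $a(C\setminus Y)\le\partial C/\beta_1$.

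At any such time $\mathrm{Prune}(C,V\setminus Y)$ is an $\alpha'$-expander of volume at least $0.84\,a(C)$. So some candidate contains more than half of $C$. Let $D=Y\setminus S$ be any candidate that does. Comparing $S$ with $S\setminus C$ in the definition of trimming gives
$$\tfrac\alpha2a(S\cap C)\ge w(S\cap C,D)-w(S\cap C,S\setminus C)\ge\alpha\,a(S\cap C)-a(C\setminus Y)-\partial C.$$
Hence $a(C\setminus D)\le5\,\partial C/(\alpha\beta_1)$. Since $\partial C<\beta_1a(C\cap D)$, the expansion of $D$ gives $a(D\setminus C)\le\partial C/\beta_1$. So $D$ satisfies the bound in the claim. Also $\partial D\le7\,\partial C/(\alpha\beta_1)<\frac\alpha2a(D)$, so the process cannot stop before it selects such a candidate. This proves the claim.

Let $B$ be the volume outside the sets $C\cap D(C)$, for $C$ isolated. Then
$$B\le2\,\mathrm{OPT}/\kappa+12\,\mathrm{OPT}/(\alpha\beta_1)\le3\,\mathrm{OPT}/\kappa.$$
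Our initial partition consists of the anchors and singletons. Let $\omega$ be its cost plus the volume outside the anchors. Then $\omega\le\mathrm{OPT}+2B\le7\,\mathrm{OPT}/\kappa$. If $\omega=0$, the anchors serve as parts, supports and cores, so assume $\omega>0$.

*Moves.* Put $\sigma=\delta\kappa/40$. The vertices of each anchor $D$ receive a common label. Its support is $\mathrm{Grow}(D)$, grown in $V$ with parameters $(\alpha,\sigma)$ and constant $M$. The sets $P_i$ are the label classes, and unlabeled vertices are singletons. Relative to the current partition, define
$$g(P)=(\text{weight of cut edges inside }P)-(\text{weight of uncut edges leaving }P).$$
This is a gain function. Giving one label to all of $P$ lowers the cost by at least $g(P)$.

Let $\beta_2$ be the constant of theorem 5 for $(\alpha',\sigma)$, and let $K_0=\lceil16/(\alpha\beta_2\sigma)\rceil$. There are two kinds of moves.

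- Give the label of an anchor to a subset $P$ of its support that maximizes $g$.
- Apply theorem 5 to $g$, with $Y$ the set of vertices lying in fewer than $K_0$ supports of non-anchor labels. For a listed pair $(P,U)$, give $P$ a new label with support $U$.

Make moves for as long as one has $g(P)\ge g_0=\sigma\beta_2\omega/n$. There are at most $n/(\sigma\beta_2)$ moves. The new supports have total volume at most $\omega/\beta_2$, so $a(V\setminus Y)\le\alpha\sigma\omega/16$. Each vertex lies in at most $K_0+M$ supports.

Consider the final $g$. If $C$ is isolated, the support of $D(C)$ omits volume at most $\sigma a(C\setminus D(C))$ from it. Thus $g(C)\le g_0+\sigma a(C\setminus D(C))$.

If $C$ is not isolated, let $C'=\mathrm{Prune}(C,V\setminus Y)$. Either $g(C')\le4\sigma a(C')$, or theorem 5 gives $\frac34\beta_2a(C')<g_0$. In both cases
$$g(C)\le4\sigma a(C)+2g_0/\beta_2+16a(C\setminus Y)/\alpha.$$
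Summing over all optimal clusters,
$$\sum_Cg(C)\le4\sigma B+3\sigma\omega\le\delta\,\mathrm{OPT}.$$
In this sum, an edge cut only by our partition contributes its weight. An edge cut only by the optimum contributes minus twice its weight, and other edges contribute nothing. So our cost is at most $2\,\mathrm{OPT}+\sum_Cg(C)$, which is property 1.

*Cores.* Let $V_0$ consist of the vertices outside the anchors, the new supports, and the sets $\mathrm{Grow}(D)\setminus D$. Then $a(V_0)\le(1+1/\beta_2+2M)\omega$. The core of an anchor $D$ is $\mathrm{Prune}(D,V_0)$, if this set is non-empty. Its vertices lie in no other support, so they have kept their label. Its volume is at least $a(\mathrm{Grow}(D))/(2M)$. Finally $\Omega\le17a(V_0)/\beta_1$.

The theorem follows with $\beta=\min(\beta_2,\beta_1^2/64,\beta_1/(3M))$ and a suitable $K$. □

## 4 Performance Guarantees for Disjoint Clusters

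Suppose that some vertices are designated *terminals*, and call the others *ordinary*. An ordinary vertex *sees* a vertex $r$ if, with probability at least $\pi$, its random walk visits $r$ within $\ell$ steps and visits no terminal earlier.

**Definition 2.** *An $(\ell,\pi)$-rooted partition consists of disjoint, possibly empty, sets $P_i$ of ordinary vertices and distinct roots $r_i$. Every terminal is a root, and every vertex of $P_i$ sees $r_i$. Its parts are $P_i\cup\{r_i\}$ when $r_i$ is a terminal, $P_i$ when it is not, and singletons.*

An ordinary root need not belong to its part, and the walks need not stay in their parts.

**Theorem 7.** *Given the output of theorem 6 and $0<\zeta\le\frac12$, we can find disjoint $\psi$-expanders, including all the cores, with the following property. After contracting them to terminals, we have an $(\ell,\pi)$-rooted partition of cost at most $(2+\delta)\mathrm{OPT}_\alpha+O(\zeta\Omega)$. Here $\ell$, $\log\frac1\pi$ and $\log\frac1\psi$ are at most $\mathrm{poly}(K/(\beta\zeta))$.*

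**Theorem 8.** *Suppose we are given an $(\ell,\pi)$-rooted partition with $\ell\ge1$, whose ordinary vertices have volume at most $\Omega$, and $0<\zeta\le\frac12$. At an extra cost of $O(\zeta\Omega)$ we can find a partition in which each part is $\phi$-attached to one of its vertices, all its other vertices being ordinary. Here $\log\frac1\phi\le\mathrm{poly}(\ell,\log\frac1{\pi\zeta})$.*

The constants in $O(\cdot)$ are absolute. Both algorithms are randomized and always correct. Their expected time is polynomial in the input size and, respectively, $K/(\beta\zeta)$ and $1/\phi$. We first deduce the main theorem from them.

**Proof (of Theorem 1).** Apply theorem 6 with $\delta/2$. Then apply theorems 7 and 8 with $\zeta$ a small multiple of $\delta/K$. Since $\Omega\le K\cdot\mathrm{OPT}_\alpha$, the total cost is at most $(2+\delta)\mathrm{OPT}_\alpha$. Undo the contractions. Each part is now $\phi$-attached to a vertex or to a $\psi$-expander, so it is a $\frac{\phi\psi}3$-expander. Finally, $\log\frac1{\phi\psi}\le\mathrm{poly}(K/(\beta\delta))$. □

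### 4.1 Choosing the roots

The terminals have to be disjoint, so we make them small.

**Lemma 9.** *Let $0<\beta,\gamma\le\frac12$ and $\eta=c(\beta\gamma)^8$, for a small absolute constant $c$. In any $\beta$-expander $U$ we can find a set $W$ with $a(W)\ge\eta\,a(U)$ that is either a single vertex, or has volume at most $\gamma\,a(U)$ and conductance at least $\exp(-\mathrm{poly}(1/\eta))$.*

**Proof.** Scale so that $a(U)=1$, and assume that all vertices have volume less than $\eta$. We keep a partition of $U$ into *blocks*, initially singletons. A pair of blocks is *heavy* if $w(X,Y)\ge\eta\min(a(X),a(Y))$.

Suppose that the heavy pairs have total weight at least $\eta$. Let each block $X$ point to a block $Y$ with $w(X,Y)\ge\eta\,a(X)$, if there is one. The blocks with pointers have volume at least $\eta$. The pointer graph is 3-colorable, so one color class contains such blocks of volume at least $\eta/3$. Merge these, one at a time, into their targets.

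Such a round moves weight at least $\eta^2/3$ inside blocks, so there are $O(1/\eta^2)$ rounds. By lemma 4(a), each round multiplies our bound on the conductance of blocks by $\eta/3$. If a block ever reaches volume $\eta$, its volume is below $2\eta$ and we return it.

Otherwise we reach a partition whose heavy pairs weigh less than $\eta$. Contract the blocks. Form a sample $\Sigma$ by taking each block independently with probability $p=\gamma/2$, and split $\Sigma$ using lemma 4(c) with $\theta=s=\eta$. We show that, with probability at least $\frac12$, we have $a(\Sigma)\le\gamma$ and some part has volume more than $\eta$. Such a part can be returned, by lemma 4(a). We resample until this happens.

For the analysis only, fix a maximum cut $(V_1,V_2)$ of the contracted graph. It contains at least half the weight of every cut, since otherwise switching one side of that cut would increase it. Let $w'$ be the restriction of $w$ to non-heavy pairs between $V_1$ and $V_2$. Its total weight is at least $\beta/4-\eta\ge\beta/5$, and every cut satisfies
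$$w'(S,\bar S)\ge\tfrac\beta2\min(a(S),a(\bar S))-\eta.\tag1$$

For sets of blocks $S,S'$, put $\chi(S,S')=\sum_X\min(w'(X,S),w'(X,S'))$. Let $\chi_\Sigma$ be the same sum over $X\in\Sigma$, and let $\Delta=\max_{S,S'}(p\chi-\chi_\Sigma)\ge0$.

By convexity, replacing the coefficients $p-1_{X\in\Sigma}$ by independent random signs $\varepsilon_X$ can only increase $\mathbb E\Delta$. Write $\min(u,u')=u-(u-u')_+$. The contraction principle [14, Theorem 4.12 and its proof] states that $\mathbb E\sup_t\sum\varepsilon_Xf(t_X)\le\mathbb E\sup_t\sum\varepsilon_Xt_X$ for any 1-Lipschitz $f$. Hence
$$\mathbb E\Delta\le2\sum_Y\mathbb E\Big|\sum_X\varepsilon_Xw'(X,Y)\Big|\le2\sum_Y\Big(\sum_Xw'(X,Y)^2\Big)^{1/2}\le2\sqrt\eta.$$
Both $a(\Sigma)$ and the $w'$-weight inside $\Sigma$ have variance at most $\sum_Xa(X)^2\le\eta$. So with probability at least $\frac12$ we have $\Delta\le8\sqrt\eta$, $a(\Sigma)\le\gamma$, and $w'$-weight at least $p^2\beta/6$ inside $\Sigma$.

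Assume these bounds, and suppose that every part has volume at most $\eta$. Splitting cuts weight at most $\sqrt\eta$. So we can group the parts into two sets $S,S'$ with $w'(S,S')\le\sqrt\eta$, each containing $w'$-weight at least $p^2\beta/13$. Let $S_2,S_2'$ be their intersections with $V_2$.

We have $\chi_\Sigma(S_2,S_2')\le\sqrt\eta$, and so $\chi(S_2,S_2')\le9\sqrt\eta/p$. Thus $V_1$ has a partition $(T,T')$ with
$$w'(T,S_2')+w'(T',S_2)\le9\sqrt\eta/p.$$
This also bounds $\chi_\Sigma(T,T')$, so $\chi(T,T')\le17\sqrt\eta/p^2$. Thus $(T,T')$ extends to a cut of the whole contracted graph with at most this $w'$-weight. By (1), one of the two sets, say $T$, has volume at most $36\sqrt\eta/(\beta p^2)$. The $w'$-weight inside $S$ is then at most
$$a(T)+w'(T',S_2)\le45\sqrt\eta/(\beta p^2)<p^2\beta/13,$$
a contradiction. □

**Proof (of Theorem 7).** Let $\gamma=\zeta\beta/K^2$ and $\beta'=\beta^2/64$. Let $\eta$ be the constant of lemma 9 for $(\beta',\gamma^2)$. All growing uses parameters $(\beta',\eta)$, with $\ell_0$ rounds and constant $M$. To *drop* a label is to turn the ordinary vertices of its part into singletons.

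If label $i$ has a core, put $W_i=W_i^+=D_i$. The other supports have total volume at most $K\Omega$. We process them in turn, keeping a set of *reserved* vertices that is initially empty.

1. Prune the reserved vertices from $U_i$, obtaining $U_i'$. If it is empty, drop label $i$ and move to the next label.
2. Find $W_i\subseteq U_i'$ by lemma 9. Unless it is a single vertex, call it a *new core*.
3. Grow $W_i$ inside $U_i'$, adding vertices one at a time in the order of the rounds. Stop as soon as the volume is at least $\gamma\,a(U_i')$, and call the result $W_i^+$.
4. Reserve all of $W_i^+$ except its last vertex.

New cores are entirely reserved, so they are disjoint. Let $Z$ be their union. We contract all cores, old and new, to terminals. The root of label $i$ is $W_i$.

The reserved volume is at most $\gamma K\Omega$. So the supports dropped in step 1 have total volume at most $16\gamma K^2\Omega/\beta=16\zeta\Omega$. Similarly,
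$$\sum_ia(Z\cap U_i)\le\gamma^2K^2\Omega=\gamma\beta\zeta\Omega.$$
Drop also every label with $16a(Z\cap U_i)/\beta>\gamma\,a(U_i)/4$. Their supports have total volume at most $64\zeta\Omega$.

For each remaining label let $U_i''=\mathrm{Prune}(U_i,Z)$. Since $a(W_i^+)\ge\gamma\,a(U_i)/2$, the set $W_i^+\cap U_i''$ has volume at least $\gamma\,a(U_i)/4\ge\eta\,a(U_i'')$. Grow it inside $U_i''$, and call the result $G_i$. By lemma 4(d) and (e),
$$\sum_ia(U_i\setminus G_i)\le16\gamma\zeta\Omega+\eta K\Omega=O(\zeta\Omega).$$

Every ordinary vertex of $G_i$ sees the root, with $\ell=2\ell_0$ and $\pi=1/M^2$. Its walk can first descend to $W_i^+$ inside $U_i''$, which meets no other core. It can then descend to $W_i$ through vertices reserved for label $i$, which lie in no other core. If step 2 returned a single vertex, that vertex is ordinary: either it is reserved, or it is all of $W_i^+$ and so lies in $U_i''$.

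Keep in $P_i$ only its ordinary vertices in $G_i$, and merge labels that have the same root. The cost rises by at most the volume separated from its former part, which is $O(\zeta\Omega)$. □

### 4.2 Joining the parts to roots

We shall cut pieces out of the parts and join each piece to a vertex by a small *connector*. A connector takes its vertices from other parts, including finished pieces. The point of the proof is that connectors can be made much smaller than the damage that a piece can tolerate.

**Proof (of Theorem 8).** Let $V'$ be the set of ordinary vertices. Put $\nu=\pi\zeta/(\ell+1)$, $\kappa=4^{-\ell}\nu$ and $\kappa_t=4^t\kappa$. For small $\tau>0$ define
$$\Lambda=\Big\lceil\ln\frac2{\tau^2}\Big\rceil,\qquad J=\frac{2\ell\Lambda}\kappa,\qquad T=\Lambda\Big(\frac{2\ell}{\kappa\zeta}\Big)^2,\qquad\Gamma=\frac J\nu,\qquad\rho=\frac\nu{T\Gamma J}.$$
Choose $\tau$ so that $\tau\le\kappa\rho/\ell$. As a function of $\tau$, $\rho$ is proportional to $\Lambda^{-3}$. So this is possible with $\log\frac1\tau=O(\ell+\log\frac1{\pi\zeta})$. Put $\xi=\tau^2/(2\ell)$.

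*Smoothing.* For $R\subseteq V'$ and a function $x$, let $f=\mathcal S_Rx$ be the solution of
$$a(v)f(v)+T\sum_{u\in R}a_{uv}\big(f(v)-f(u)\big)=a(v)x(v)\qquad(v\in R).\tag2$$
This is a PageRank vector. The operator $\mathcal S_R$ is linear and monotone, and it fixes constants. On non-negative functions it preserves $\|x\|=\sum_{v\in R}a(v)x(v)$. Write $Q_\theta=\{v\in R:f(v)>\theta\}$.

**Claim 2.** Let $f=\mathcal S_R1_A$, $\mu\ge\|f\|$ and $\rho'\le1$. Suppose that
$$\int_{\tau^2/2}^{\rho'}a(Q_\theta)\,d\theta>\kappa\mu/\ell.\tag3$$
Then some $\theta\in[\tau^2/2,\rho']$ has $w(Q_\theta,R\setminus Q_\theta)\le\zeta\,a(Q_\theta)$ and $0<\mu\le J\theta\,a(Q_\theta)$.

To prove this, let $\bar f=\max(f,\tau^2/2)$ and $L=\ln(2\bar f/\tau^2)\in[0,\Lambda]$. Multiply (2) by $L(v)$ and sum. This gives the following bound on a sum over the edges in $R$:
$$\sum_{uv}a_{uv}(f(u)-f(v))(L(u)-L(v))\le\mu\Lambda/T.$$
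If $f(u)\ge f(v)$, then $(\bar f(u)-\bar f(v))^2\le f(u)(f(u)-f(v))(L(u)-L(v))$. By Cauchy–Schwarz,
$$\int_{\tau^2/2}^1w(Q_\theta,R\setminus Q_\theta)\,d\theta=\sum_{uv}a_{uv}|\bar f(u)-\bar f(v)|\le\mu\sqrt{\Lambda/T}=\frac{\zeta\kappa\mu}{2\ell}.$$
Also $\int_{\tau^2/2}^1\frac\mu{J\theta}\,d\theta\le\frac{\kappa\mu}{2\ell}$. So by (3), some $\theta$ has $a(Q_\theta)>w(Q_\theta,R\setminus Q_\theta)/\zeta+\mu/(J\theta)$. This proves the claim.

*Cutting out pieces.* For each terminal root $r_i$, the first piece is $\mathrm{Trim}_\zeta(P_i\cup\{r_i\},\{r_i\})$, and its *head* is $r_i$. These pieces cut weight at most $\zeta\Omega$. Let $R_i$ denote what remains of $P_i$. We also keep a *forbidden* set $Z\subseteq V'$, initially empty and always disjoint from every $R_i$.

Let $p_{h,t}(v)$ be the probability that the walk from $v$ is in $V'\setminus Z$ at times $0,\dots,t-1$ and is at $h$ at time $t$. Put $m(h)=a(h)$ for ordinary $h$, and $m(h)=w(h,V')$ for a terminal. Then $\sum_hm(h)\le2\Omega$. By reversibility, $\sum_{v\in V'}a(v)p_{h,t}(v)\le m(h)$.

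For $R=R_i$ put $F_{h,t}=\mathcal S_Rp_{h,t}$. Call a pair $(h,t)$ with $0\le t\le\ell$ *concentrated in $R$* if
$$\|(F_{h,t}-\tau)_+\|>\kappa_t\,m(h).$$
Here $h$ may be any vertex. While some $R=R_i$ has a concentrated pair, take one with the least $t$ and proceed as follows.

If $t=0$, then $h\in R$. Condition (3) holds with $A=\{h\}$, $\mu=a(h)$ and $\rho'=1$. The connector is $W=\emptyset$.

If $t\ge1$, we build random sets $A_0=\{h\},A_1,\dots,A_t$. For $x\in V'\setminus Z$, let $b_s(x)$ be the probability that one step from $x$ lands in $A_{s-1}$. If $b_s(x)<\xi$, then $x\notin A_s$. Otherwise $x$ joins $A_s$ independently, with probability $\tau b_s(x)$ if $s=1$ and $b_s(x)$ if $s>1$. Put
$$A=A_t,\qquad W=A_1\cup\dots\cup A_t,\qquad\mu=\sum_{s=1}^ta(A_s),\qquad\rho'=\rho.$$

**Claim 3.** Condition (3) holds with probability at least $\kappa\tau\xi^\ell/2$.

To prove this, write $m=m(h)$. By induction on $s\ge1$,
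$$\tau p_{h,s}(x)-s\xi\le\Pr[x\in A_s]\le\tau p_{h,s}(x).$$
So $\mathbb E\,a(A_s)\le\tau m$, and $f=\mathcal S_R1_A$ satisfies $\mathbb Ef\ge\tau F_{h,t}-\tau^2/2$. By Jensen's inequality,
$$\mathbb E\|(f-\tau^2/2)_+\|\ge\tau\kappa_tm.\tag4$$

Next we show that little of $f$ lies above $\rho$. Let $\Psi(y)=\int_0^y\min(1,u/\rho)\,du$ for $y\ge0$. This function is convex and increasing, and $\Psi'$ is subadditive. If $y,F\ge0$ and $I$ is a Bernoulli variable of mean $q$, then
$$\mathbb E\Psi(y+IF)-\Psi(y+qF)\le q\big(\Psi(y+F)-\Psi(y)-F\Psi'(y)\big)\le q\Psi(F).\tag5$$
Also $\Psi(F)\le(F-\tau)_++\tau F/(2\rho)$. So the minimality of $t$ gives
$$\|\Psi(F_{x,j})\|\le\Big(\kappa_j+\frac\tau{2\rho}\Big)a(x)\qquad(x\in V',\ j<t).$$

Let $Y_0=\tau F_{h,t}$ and $Y_s=\sum_{x\in A_s}F_{x,t-s}$ for $s\ge1$, so that $Y_t=f$. By the Markov property of the walk, $\mathbb E[Y_s\mid A_{s-1}]\le Y_{s-1}$. Applying (5) to one vertex $x$ at a time yields
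$$\mathbb E\|\Psi(Y_s)\|\le\mathbb E\|\Psi(Y_{s-1})\|+\Big(\kappa_{t-s}+\frac\tau{2\rho}\Big)\tau m.$$
Since $Y_0\le\tau$, we have $\|\Psi(Y_0)\|\le\frac\tau{2\rho}\tau m$. Therefore
$$\mathbb E\|(f-\rho)_+\|\le\mathbb E\|\Psi(f)\|\le\tau m\Big(\sum_{j<t}\kappa_j+\frac{(t+1)\tau}{2\rho}\Big)\le\tau m\Big(\frac{\kappa_t}3+\kappa\Big).\tag6$$

The left side of (3) equals $\|(f-\tau^2/2)_+\|-\|(f-\rho)_+\|$. By (4), (6) and $\kappa_t\ge4\kappa$, its mean is at least $\frac53\kappa\tau m$. The right side of (3) has mean at most $\kappa\tau m$. The left side never exceeds $a(A_t)\le m/\xi^\ell$, and the claim follows.

We resample until (3) holds. For either kind of $t$, claim 2 now supplies a non-empty set $Q=Q_\theta$. It is the next piece, with head $h$ and connector $W$. Its *protected* vertices are $H=\{v\in Q:f(v)>\Gamma\theta\}$. By claim 2,
$$a(W)\le J\rho\,a(Q)\le\nu\,a(Q),\qquad a(H)\le\frac\mu{\Gamma\theta}\le\nu\,a(Q).$$
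Add $W\cup H$ to $Z$, and remove $Q\cup W$ from every $R_j$.

The sets $Q$ are disjoint, so there are at most $n$ iterations, and their cuts weigh at most $\zeta\Omega$ in total. The connectors are disjoint and have total volume at most $J\rho\,\Omega$. Moreover $a(Z)\le2\nu\Omega$.

*Little is left over.* At the end no pair $(r_i,t)$ is concentrated in $R_i$. Thus
$$\sum_{v\in R_i}a(v)p_{r_i,t}(v)\le\tau a(R_i)+\nu\,m(r_i).$$
For $v\in R_i$, the sum $\sum_tp_{r_i,t}(v)$ is at least $\pi$ minus the probability of meeting $Z$ within $\ell$ steps. By stationarity these probabilities, weighted by $a(v)$, add up to at most $(\ell+1)a(Z)$. Summing over $i$ and $t$,
$$\pi\sum_ia(R_i)\le(\ell+1)(\tau+2\nu+2\nu)\Omega\le5\pi\zeta\Omega.$$

*Repairing the pieces.* Consider a piece $Q$, with the $R$, $f$ and $\theta$ that defined it. Let $\Delta$ be the set of its vertices taken by later connectors. These vertices are not protected, so $f\le\Gamma\theta$ on $\Delta$. Put $Y=W\cup\{h\}$ and $X=(Q\setminus\Delta)\cup Y$.

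Sum (2) over any $S\subseteq X\setminus Y$. Since $A\subseteq Y$, the right side vanishes. Since $f\le\theta$ on $R\setminus Q$ and $f\le1$ everywhere, we obtain
$$\theta\,a(S)\le T\sum_{v\in S,\,u\in R\setminus S}a_{uv}(f(u)-f(v))\le T\,w(S,X\setminus S)+T\Gamma\theta\,a(\Delta).$$
Replace the piece by $\mathrm{Trim}_{\theta/(2T)}(X,Y)$. By lemma 4(b), trimming removes volume at most $2T\Gamma a(\Delta)$. The first piece of a terminal is repaired in the same way, by deleting $\Delta$ and trimming with parameter $\zeta/2$. The same bound holds for it. The total volume trimmed is at most $2T\Gamma J\rho\,\Omega=2\nu\Omega$.

By construction $W\cup\{h\}$ is $(\xi/3)^\ell$-attached to $h$. So each repaired piece $X$ is $\phi_1$-attached to its head $h$, where $\phi_1=(\xi/3)^\ell\tau^2/(12T)$. The sets $X\setminus\{h\}$ are disjoint and contain no terminals.

An edge that was uncut in the rooted partition lies inside a repaired piece, unless it was cut when a piece was formed, or it touches a leftover, connector or trimmed vertex. These exceptions weigh $O(\zeta\Omega)$.

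*Merging the pieces.* Pieces can still overlap at their heads. Let each vertex of $X\setminus\{h\}$ point to $h$. The *load* of a vertex $v$ is the volume of the vertices whose chain of pointers contains $v$, including $v$ itself. Put $N=1/(\zeta\phi_1)$. Call $v$ *overloaded* if it has a pointer and its load exceeds $Na(v)$. While overloaded vertices exist, delete the pointer of one with least load, and charge the vertices that made up this load.

If the chosen vertex was not on a cycle, the charged vertices now form a component with no overloaded vertex, and they are never charged again. If it was on a cycle, its component is now a tree. So each vertex is charged at most twice, and the chosen vertices have volume at most $2\Omega/N$.

Remove each chosen vertex from the set $X\setminus\{h\}$ that contains it. Trim each piece to its head with parameter $\phi_1/2$, and delete the pointers of the trimmed vertices. The volume trimmed is at most $4\Omega/(N\phi_1)=4\zeta\Omega$, and no load increases.

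We output the connected components of the pointer graph. Each piece lies in one component, so the extra cost is $O(\zeta\Omega)$. In a component $C$, let $r$ be the vertex without a pointer, or a vertex on the cycle if there is no such vertex. Terminals have no pointers, so only $r$ can be a terminal.

Let $S\subseteq C\setminus\{r\}$, and let $E$ be the set of vertices of $S$ whose pointers leave $S$. Every chain from $S$ reaches $r$, so it meets $E$. Hence $a(S)\le Na(E)$. Each vertex of $E$ belongs to a piece $X$ whose head is outside $S$, and for such a piece $a(S\cap X)\le2w(S\cap X,X\setminus S)/\phi_1$. An edge lies inside at most two pieces. Therefore
$$a(S)\le\frac{4N}{\phi_1}\,w(S,C\setminus S).$$
So $C$ is $\phi$-attached to $r$ with $\phi=\zeta\phi_1^2/4$. This completes the proof of theorem 8, and with it the proof of theorem 1. □

## 5 Can the Factor 2 Be Improved?

In the *list labeling* problem we are given a weighted graph $H$ of total edge weight 1, and a non-empty list $L(v)\subseteq[k]$ for each vertex. We must label each vertex from its list, minimizing the weight of the edges whose ends get different labels.

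The linear relaxation of this problem has integrality gap at least $2-2/k$, as shown by the complete graph on $[k]$ with $L(v)=[k]\setminus\{v\}$ [12]. Such gaps yield hardness by Manokaran, Naor, Raghavendra and Schwartz [15]; see also [8, Section 4]. We use the following consequence.

*Assume the Unique Games Conjecture. For every $c<2$ there are constants $k$ and $t_0,t_1>0$, with $t_1>ct_0$, such that it is NP-hard to distinguish instances of optimum at most $t_0$ from instances of optimum at least $t_1$.*

**Proof (of Theorem 3).** Choose a constant $0<\lambda\le1/k$ with $t_1>c(t_0+2k\lambda)$. Put $t=t_0+2k\lambda$ and $\alpha=\lambda/4$. We may assume that $H$ has no isolated vertices.

Our graph has *hubs* $(j,y)\in[k]\times[m]$ and *points* $p=(v,z,x)$, where $v\in H$, $z\in[m]^{L(v)}$ and $x\in\{0,1\}^m$. We take $m=\lceil2\log_2|H|\rceil+O(1)$. Then $n$ is polynomial in $|H|$ and $n<2^{2m}$, so $2/\log_2n>1/m$. Each hub has a loop of weight $8m$. There are three other types of edges.

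1. Each $Z\in[m]^k$ and $x\in\{0,1\}^m$ define a copy of $H$ on the points $(v,Z|_{L(v)},x)$. Take the average of these copies. Let $d(p)$ be the resulting degree of $p$, so that $\sum_pd(p)=2$.
2. Join $p$ to the hub $(j,z_j)$ with weight $\lambda d(p)$, for each $j\in L(v)$.
3. Join $p$ with weight $2d(p)/m$ to each point obtained by flipping one bit of $x$.

Thus $3d(p)\le a(p)\le4d(p)$.

Suppose that $H$ has a labeling of cost at most $t_0$. If $v$ has label $j$, put $(v,z,x)$ in the cluster of the hub $(j,z_j)$. Each cluster is $\alpha$-attached to its hub. The three types of edges contribute at most $t_0$, $2k\lambda$ and $0$ to the cost. So $\mathrm{OPT}_\alpha\le t$.

Conversely, consider a partition into clusters of conductance more than $1/m$. We make three observations.

- No cluster contains two hubs, since cutting one off would have conductance at most $2/(8m)$.
- Every point in the cluster of a hub $(j,y)$ is adjacent to that hub. Indeed, let $S$ be the set of points in the cluster that are not. Only type 1 edges join $p\in S$ to the rest of the cluster. They come from copies with $Z_j=y$, so they weigh at most $d(p)/m$. Also $a(S)\le8$ is at most the volume of the hub. Hence $S$ is empty.
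- In a cluster without a hub, $x$ is constant. Otherwise some bit of $x$ would give a cut of conductance at most $1/m$.

Let $O$ be the set of points in clusters without hubs. By the third observation, all type 3 edges at $O$ are cut. They weigh at least $\sum_{p\in O}d(p)$, which bounds the weight of the type 1 edges at $O$.

Give label $j$ to the points in the cluster of $(j,y)$, and label the points of $O$ arbitrarily from their lists. By the second observation, all lists are respected. A type 1 edge with differently labeled ends is either cut or touches $O$. So these edges weigh no more than the cost of the partition. Their weight is the average cost of the labelings induced on the copies of $H$. If $H$ has optimum at least $t_1$, the partition therefore costs at least $t_1>ct$. □

## 6 Conclusion

If a weighted graph has a clustering of constant conductance, then one of smaller constant conductance and little more than twice the cost can be found in expected polynomial time. Under the Unique Games Conjecture, the factor 2 cannot be lowered for all $\alpha$ on graphs with loops. Two questions remain.

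- Quality: can a constant cost factor be combined with conductance polynomial in $\alpha$? We lose one exponential in section 3 and another in section 4, and we do not know that either loss is needed.
- Speed: the exponent of $n$ in our running time is an absolute constant, but we have not tried to make it small. Can the same guarantee be obtained in nearly linear time for fixed $\alpha$ and $\delta$?
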